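# Robust Clustering with Spare Centers: a Sharp Threshold for Spherical Gaussian Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two outliers can break robust k-means, and its known recovery guarantees need well-separated clusters. We ask how accurately any procedure can locate a cluster when nothing is assumed about the rest of the data. The cluster is Gaussian with identity covariance and has weight α, of which a mass ε may have been replaced. A randomized procedure succeeds if one of its k centers lies within distance r of the cluster mean. We find the exact critical radius. Above it, a number of centers independent of the dimension suffices. Below it, exponentially many are needed. For ε = 0 and $r\le\sqrt{2\log(1/\alpha)}$, the optimal number of centers in high dimension is $e^{z^2/2}$ up to a factor polynomial in $1+z$, where $z=r^{-1}\log(1/\alpha)+r/2$. Previously only the order of the exponent was known. The upper bounds are attained, up to a constant factor in k, with a sample size linear in the dimension. For fixed α, ε and r, they are also attained in polynomial time from polynomially many samples. In contrast, for fixed k and α < 1, the worst-case error of robust k-means diverges with the dimension, whatever the penalty.

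## 1 Introduction

Let $P$ be the distribution of a dataset in $\mathbb R^p$. Robust k-means [15, 19] attaches an error vector to each observation and penalizes its norm. After the error vectors are minimized out, the centers minimize

$$R(c_1,\dots,c_k)=\int\min_{l\le k}\phi(\|x-c_l\|)\,dP(x),\tag{RKM}$$

where $\phi$ is the Moreau envelope of the penalty. Georgogiannis [17] showed that two outliers can break this procedure, and that it recovers clusters that are balanced and well separated. Related methods behave similarly [4, 16]. This leaves open what can be guaranteed when the data have no such structure.

On arbitrary data, some centers must be spent on outliers that imitate a cluster. We therefore allow spare centers and require only that each true cluster have a center near it. This is the list-decoding criterion of [1, 6]. For Gaussian clusters with identity covariance, we prove the following.

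- For fixed k, no penalty gives (RKM) a dimension-free error (Proposition 1).
- There is an explicit critical radius $r_*$. For fixed α and ε > 0, an error $r$ just above $r_*$ is attained with $O(1/(r-r_*))$ random centers in every dimension. An error below $r_*$ needs $e^{\Omega(p)}$ centers (Corollary 1 and Theorem 2).
- When outliers are only added and $r\le\sqrt{2\log(1/\alpha)}$, we determine the optimal number of centers in high dimension up to polylogarithmic factors (Corollaries 1–2 and Theorem 2).
- The upper bounds hold against an adversary who sees the sample. For fixed parameters they need either $O(p)$ observations, or polynomially many observations and polynomial time (Theorems 3–4).

For added outliers and small α, Diakonikolas, Kane and Stewart [9] showed that the best error with $O(1/\alpha)$ centers has order $\sqrt{\log(1/\alpha)}$. The closest work is that of Chen, Compton, Kane and Li [7], also for added outliers. They proved that error $r$ requires $\exp(\Theta(r^{-2}\log^2(1/\alpha)))$ centers, and gave an algorithm that is polynomial for fixed α and $r$. Their bounds fix the number of centers up to a power, and their information-theoretic estimator is asymptotic in the sample size. To our knowledge, the threshold under replacement is new.

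Our method differs from theirs. The centers are values of the Föllmer drift of $P$ [14], a process that Eldan and Lee [11] used to prove anticoncentration of likelihood ratios. We analyze it by the volatility comparison of El Karoui, Jeanblanc-Picqué and Shreve [10].

Section 2 fixes the model. Section 3 treats distributions, and Section 4 treats samples. All proofs are in the Appendix.

## 2 Preliminaries

We write $N_\theta$ for the law $N(\theta,I_p)$, $\gamma_\theta$ for its density, and Φ for the standard normal distribution function. For $\alpha>0$ and a finite measure $P$, put

$$d_\alpha(\theta,P)=\sup_A\{\alpha N_\theta(A)-P(A)\}.$$

This is the mass of $\alpha N_\theta$ that is missing from $P$. Unless stated otherwise, $0\le\varepsilon<\alpha\le1$ and $0<\delta<1$.

**Definition 1.** A distribution $P$ *contains an (α, ε)-cluster at θ* if $d_\alpha(\theta,P)\le\varepsilon$.

**Definition 2.** A dataset of $n$ points is an *(α, ε)-sample at θ* if it contains all but at most $\varepsilon n$ of $m=\lceil\alpha n\rceil$ independent draws from $N_\theta$. We call these $m$ draws *clean*. The omitted draws and all other points may be chosen after seeing the clean draws.

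The other points may include further clusters at any distance from θ. The case ε = 0 allows only the addition of outliers. The case α = 1 is the replacement model for a single cluster.

For $r>0$ define

$$z=z(\alpha,r)=\frac{\log(1/\alpha)}r+\frac r2,\qquad H_\alpha(r)=\alpha\Phi(r-z)-\Phi(-z).\tag1$$

If $\|\theta\|=r$ and $Z$ is a standard normal variable, then for every $\alpha>0$

$$H_\alpha(r)=d_\alpha(\theta,N_0)=\mathbb E\big(e^{r(Z-z)}-1\big)_+.\tag2$$

Up to normalization, this is the privacy profile of the Gaussian mechanism [3]. For $\alpha\le1$ it increases from 0 to α, with derivative $\Phi'(z)$.

The *critical radius* $r_*=r_*(\alpha,\varepsilon)$ is the solution of $H_\alpha(r_*)=\varepsilon$. For example,

$$r_*(\alpha,0)=0,\qquad r_*(1,\varepsilon)=2\Phi^{-1}\Big(\frac{1+\varepsilon}2\Big).$$

For $r>r_*$ we write $\Delta=H_\alpha(r)-\varepsilon>0$.

## 3 The accuracy of k centers on arbitrary data

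### 3.1 Robust k-means: the case of an arbitrary penalty

The Moreau envelope of a nondecreasing penalty that vanishes at zero is nondecreasing and satisfies $0\le\phi(t)\le t^2/2$. For such losses, spare centers do not help.

**Proposition 1.** *Fix $k\ge1$, $\alpha\in(0,1)$ and $L>0$. There is $p_0$ such that the following holds for all $p\ge p_0$. For every nondecreasing $\phi\not\equiv0$ with $0\le\phi(t)\le t^2/2$, there is a distribution $P\ge\alpha N_0$ for which no minimizer of (RKM) has a center within distance $L$ of the origin.*

### 3.2 A rule for every distribution

For a bandwidth $h>0$, consider the local mean

$$\mu_h(y)=\frac{\int x\,e^{-\|x-y\|^2/2h^2}\,dP(x)}{\int e^{-\|x-y\|^2/2h^2}\,dP(x)}.$$

Draw $X\sim P$, $Z\sim N_0$ and $S$ uniform on $(0,1)$, independently, and set

$$h=\frac S{\sqrt{1-S^2}},\qquad Y=X+hZ,\qquad c=Y+\frac{\mu_h(Y)-Y}{S^2}.\tag3$$

Thus $c$ is one lengthened mean-shift step from a perturbed data point. If $P=N_\theta$, then $c=\theta$ exactly. The rule does not depend on α, ε or $r$.

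**Theorem 1.** *Let $P$ be any distribution on $\mathbb R^p$, and let $c$ be given by (3). For all $\theta\in\mathbb R^p$, $\alpha>0$ and $r>0$,*

$$\mathbb E\big(r^2-\|c-\theta\|^2\big)_+\ \ge\ \sqrt{2\pi}\,r\,\big(H_\alpha(r)-d_\alpha(\theta,P)\big).\tag4$$

The left side equals $r^2-\mathbb E\min\{\|c-\theta\|^2,r^2\}$. So (4) bounds the truncated quadratic loss of robust k-means, evaluated at the cluster mean rather than at the data.

**Corollary 1.** *Let $P$ contain an (α, ε)-cluster at θ, and let $r>r_*$. If*

$$k\ge\frac{r}{\sqrt{2\pi}\,\Delta}\log\frac1\delta,$$

*then one of $k$ independent draws from (3) lies within $r$ of θ with probability at least $1-\delta$. When ε = 0, it suffices that $k\ge(z^2+3)\,e^{z^2/2}\log(1/\delta)$.*

To locate $k_0$ given clusters at once, replace δ by $\delta/k_0$. No separation between them is needed. When ε = 0, a single set of centers serves every possible cluster.

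**Corollary 2.** *There is an absolute constant $C$ such that, for every distribution $P$, $\alpha\in(0,1]$ and $r>0$, the set $\{\theta:\alpha N_\theta\le P\}$ is covered by $C(1+z)^8e^{z^2/2}$ balls of radius $r$.*

### 3.3 Optimality

**Theorem 2.** *Consider any randomized procedure that is given $P$ and returns $k$ centers. Let $s$ be its probability of placing a center within $r$ of θ, in the worst case over all $(P,\theta)$ such that $P$ contains an (α, ε)-cluster at θ.*

*(a) If $r<r_*$, then*

$$s\le k\exp\Big\{-\frac p2\Big(1-\frac{r^2}{r_*^2}\Big)\Big\}.$$

*(b) Let ε = 0, $0<r\le\sqrt{2\log(1/\alpha)}$ and $z\ge1$. If $p\ge N:=\lfloor e^{(z^2-1)/2}\rfloor$, then $s\le k(z^2+1)/N$.*

Part (a) and Corollary 1 identify $r_*$ as the exact threshold. In the setting of (b), the least $k$ with $s\ge1/2$ lies between constant multiples of $z^{-2}e^{z^2/2}$ and $z^2e^{z^2/2}$. Explicitly,

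$$e^{z^2/2}=\alpha^{-1/2}\exp\Big\{\frac{\log^2(1/\alpha)}{2r^2}+\frac{r^2}8\Big\}.$$

## 4 On finite samples and computation

Theorem 1 gives nothing when applied to an empirical distribution, which is singular with respect to every $N_\theta$. It can nevertheless be transferred to samples in two ways. The first uses duality and needs few observations.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $r>r_*$ and*

$$k=\Big\lceil\frac{2r}\Delta\log\frac2\delta\Big\rceil,\qquad n\ge C\,\frac{p+\log(2/\delta)}{\Delta^4}.\tag5$$

*There is a randomized procedure that, given α, ε, $r$ and an (α, ε)-sample at θ, returns $k$ centers, one of which lies within $r$ of θ with probability at least $1-\delta$.*

The second replaces the sample by a density to which (3) can be applied.

**Theorem 4.** *Fix α, ε and $r>r_*$. There is $C=C(\alpha,\varepsilon,r)$ such that, for $n\ge(2p)^C/\delta$, the conclusion of Theorem 3 holds with the same $k$ for a procedure that uses an expected number of at most $kn^C$ arithmetic operations.*

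The lower bounds of Theorem 2 also apply to large samples, after an arbitrarily small change in α or ε; see the end of A.5.

## 5 Conclusions

Spherical Gaussian clusters of known scale can be located without any assumption on the remaining data, provided spare centers are allowed. Added outliers only affect how many centers are needed. Replaced observations impose a floor $r_*$ on the error, and any fixed radius above it is attainable in polynomial time.

The guarantees do not identify the spare centers, which may lie anywhere. We have not optimized the power of Δ in (5) or the exponent in Theorem 4. For ε > 0, we do not know whether the rate $1/(r-r_*)$ is optimal.

## A Appendix

### A.1 Proof of Proposition 1

*Proof.* Let $\omega=\sup_{t\ge0}\{\phi(t+L)-\phi(t)\}\in(0,\infty]$. For a number $t\ge0$ to be chosen, put

$$x_j=(2j+1)(t+2L)e_1,\qquad P=\alpha N_0+\frac{1-\alpha}k\sum_{j=0}^{k-1}\delta_{x_j}.$$

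Let $\mathcal C^*=\{2Le_1,x_1,\dots,x_{k-1}\}$, and let $\mathcal C$ be any set of $k$ centers with one center within $L$ of the origin.

That center is at distance at least $t+L$ from every $x_j$. Each other center is at distance less than $t+L$ from at most one $x_j$. Hence some $x_j$ has loss at least $\phi(t+L)$. With $X\sim N_0$, we obtain

$$R(\mathcal C)-R(\mathcal C^*)\ge\frac{1-\alpha}k\big(\phi(t+L)-\phi(t)\big)-\alpha\Big[\mathbb E\phi(\|X-2Le_1\|)-\mathbb E\min_l\phi(\|X-c_l\|)\Big].$$

If $\omega=\infty$, a suitable $t$ makes this positive for all such $\mathcal C$. Otherwise choose $t$ with $\phi(t+L)-\phi(t)\ge\omega/2$. It then suffices to bound the bracket by $o(1)\,\omega$ as $p\to\infty$, uniformly in $\phi$ and $\mathcal C$.

Let $X_l$ be the projection of $X$ on a hyperplane through the origin orthogonal to $c_l$. Since $\|X_l\|\le\min\{\|X\|,\|X-c_l\|\}$, the bracket is at most

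$$\mathbb E\phi(\|X-2Le_1\|)-\mathbb E\phi(\|X\|)+k\big(\mathbb E\phi(\|X\|)-\mathbb E\phi(\|X_1\|)\big).$$

The square of each of these three norms is a $\chi^2_{p-1}$ variable plus an independent variable whose law does not depend on $p$. Their laws are therefore $o(1)$ apart in total variation. Each norm differs from $\sqrt p$ by a variable with bounded second moment, and

$$|\phi(y)-\phi(\sqrt p)|\le\omega\big(1+|y-\sqrt p|/L\big).$$

The Cauchy–Schwarz inequality gives the required bound. □

### A.2 Proof of Theorem 1

*Proof.* There are three steps.

**1. The likelihood ratio.** Draw $X\sim P$, and let $(Y_t)_{0\le t\le1}$ be a Brownian bridge from 0 to $X$. Denote its law by $\mathbb P$ and its natural filtration by $(\mathcal F_t)$. Let $\mathbb P_\theta$ be the law obtained when $X\sim N_\theta$.

For $0<t<1$, the density of $\mathbb P$ on $\mathcal F_t$ with respect to Wiener measure is $\ell(t,Y_t)$, where

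$$\ell(t,y)=(1-t)^{-p/2}\int\exp\Big\{-\frac{\|x-y\|^2}{2(1-t)}+\frac{\|x\|^2}2\Big\}\,dP(x).$$

The integrand decays like a Gaussian in $x$, so $\ell$ is positive and smooth for every $P$. Completing the square, with $h^2=(1-t)/t$, gives

$$v(t,y):=\nabla_y\log\ell(t,y)=\frac{\mu_h(y/t)-y}{1-t}.$$

Write $v_t=v(t,Y_t)$. The variable $Y_t/t$ has the law of $X+hZ$. So the center (3) has the law of $v_T$, where $T=1-S^2$ is independent of the path and has density $1/(2\sqrt{1-t})$.

The density of $\mathbb P_\theta$ with respect to $\mathbb P$ on $\mathcal F_t$ is

$$\Lambda_t=e^{\langle\theta,Y_t\rangle-t\|\theta\|^2/2}\big/\ell(t,Y_t).$$

On $(0,1)$ this is a continuous $\mathbb P$-martingale with mean one. Differentiating in $y$ gives its quadratic variation,

$$d\langle\Lambda\rangle_t=\Lambda_t^2\,\|\theta-v_t\|^2\,dt.$$

Both path laws are obtained from their endpoint laws by the same Markov kernel. Therefore

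$$\mathbb E(\alpha\Lambda_t-1)_+=\sup_{A\in\mathcal F_t}\{\alpha\mathbb P_\theta(A)-\mathbb P(A)\}\le d_\alpha(\theta,P).\tag6$$

**2. Comparison with constant volatility.** Put $\sigma=r\sqrt{1-t}$. For a scalar standard normal $Z$ and $x>0$, let

$$u(t,x)=\mathbb E\big(\alpha xe^{\sigma Z-\sigma^2/2}-1\big)_+.$$

Then $0\le u\le\alpha x$, $u(0,1)=H_\alpha(r)$, and $u_t+\frac12r^2x^2u_{xx}=0$. Also

$$0\le x^2u_{xx}=\frac1\sigma\,\Phi'\Big(\frac{\log(\alpha x)}\sigma-\frac\sigma2\Big)\le\frac1{r\sqrt{2\pi(1-t)}}.$$

By Itô's formula, the drift of $u(t,\Lambda_t)$ is

$$\tfrac12\Lambda_t^2u_{xx}\cdot\big(\|\theta-v_t\|^2-r^2\big)\ \ge\ -\frac1{r\sqrt{2\pi}}\cdot\frac{(r^2-\|\theta-v_t\|^2)_+}{2\sqrt{1-t}}.$$

Integrate over $[s,1-s]$, localize the stochastic integral, and take expectations. The localization can be removed, because $0\le u(t,\Lambda_t)\le\alpha\Lambda_t$ and the stopped values of Λ are uniformly integrable. We get

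$$\mathbb Eu(1-s,\Lambda_{1-s})\ge\mathbb Eu(s,\Lambda_s)-\frac{\mathbb E(r^2-\|\theta-c\|^2)_+}{r\sqrt{2\pi}}.$$

**3. The endpoints.** By Jensen's inequality, $\mathbb Eu(s,\Lambda_s)\ge u(s,1)$, and this tends to $H_\alpha(r)$ as $s\to0$. By (6),

$$\mathbb Eu(1-s,\Lambda_{1-s})\le d_\alpha(\theta,P)+\alpha\,\mathbb E\big|e^{r\sqrt sZ-r^2s/2}-1\big|,$$

and the last term tends to zero. This proves (4). □

We record a consequence for a finite measure $Q$ of mass $M>0$. Draw $c$ from (3) for $Q/M$, and apply Theorem 1 with weight $\alpha/M$. For every real $y$, testing a halfspace in (2) gives $MH_{\alpha/M}(r)\ge\alpha\Phi(r-y)-M\Phi(-y)$. Hence

$$\frac{M\,\mathbb E(r^2-\|c-\theta\|^2)_+}{r\sqrt{2\pi}}\ge\alpha\Phi(r-y)-M\Phi(-y)-d_\alpha(\theta,Q).\tag7$$

### A.3 Proof of Corollary 1

*Proof.* By (4), $\Pr(\|c-\theta\|<r)\ge\sqrt{2\pi}\,\Delta/r$. The first claim follows by independence.

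For the second, use (2) and the standard bound $\Phi(-z)/\Phi'(z)\le(z^2+2)/(z^3+3z)$. They give

$$H_\alpha(r)\ge r\,\mathbb E(Z-z)_+=r\big(\Phi'(z)-z\Phi(-z)\big)\ge\frac{r\,\Phi'(z)}{z^2+3}.$$

Thus, when ε = 0,

$$\Pr(\|c-\theta\|<r)\ge\beta(r):=\frac{e^{-z(\alpha,r)^2/2}}{z(\alpha,r)^2+3}.\tag8$$

The second claim follows. □

### A.4 Proof of Corollary 2

*Proof.* Put $s=r/(4(1+z)^2)$, and take a maximal $2s$-separated subset of $\{\theta:\alpha N_\theta\le P\}$. The open balls of radius $s$ around its points are disjoint. By (8), it has at most $1/\beta(s)$ points.

Take $\lceil(1+\log(1/\beta(s)))/\beta(r-2s)\rceil$ independent draws from (3). By (8) and a union bound, with positive probability every point of the subset is within $r-2s$ of a draw. The balls of radius $r$ around these draws then cover the whole set.

For $t\le r$ we have $z(\alpha,t)\le(r/t)z$. This gives $\log(1/\beta(s))\le C(1+z)^6$ and $z(\alpha,r-2s)^2\le z^2+3$, which yield the stated count. □

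### A.5 Proof of Theorem 2

*Proof.* (a) By (2), $P=N_0$ contains an (α, ε)-cluster at every θ of norm $r_*$. Take θ uniform on this sphere. If $\|c-\theta\|\le r$, then $c\ne0$ and

$$2\langle\theta,c\rangle\ge r_*^2-r^2+\|c\|^2\ge2\|c\|\sqrt{r_*^2-r^2}.$$

On the unit sphere, the cap $\{x:x_1\ge t\}$ has measure at most $e^{-pt^2/2}$ [2]. Apply this with $t^2=1-r^2/r_*^2$ to each of the $k$ centers.

(b) We use orthogonal means, in the spirit of the lower bounds of [9]. Put

$$a=\log(1/\alpha),\qquad b^2=r^2(1+z^{-2}),\qquad\theta_i=be_i\quad(i\le N).$$

For every $q\ge1$,

$$W:=\int\max_i\gamma_{\theta_i}=\mathbb E\max_ie^{bZ_i-b^2/2}\le N^{1/q}e^{(q-1)b^2/2}.$$

Let $b_0=\min\{b,\sqrt{2a}\}\in[r,b]$ and $z_0=z(\alpha,b_0)$. Since $z(\alpha,t)^2=a^2/t^2+a+t^2/4$, we have

$$z_0^2\ge\frac{z^2}{1+z^{-2}}\ge z^2-1\ge2\log N.$$

If $b\le\sqrt{2a}$, take $q=z_0/b\ge1$, which gives $\log W\le bz_0-b^2/2=a$. Otherwise $z_0^2=2a$, and $q=1$ gives $\log W\le a$. In both cases the distribution with density $\max_i\gamma_{\theta_i}/W$ dominates every $\alpha N_{\theta_i}$.

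Any $j$ of the points $\theta_i$ have mean squared distance $b^2(1-1/j)$ from their centroid. If they lie in a ball of radius $r$, then $j\le b^2/(b^2-r^2)=z^2+1$. Averaging over $i$ proves the claim. □

*Transfer to samples.* Let $\varepsilon_0=d_\alpha(\theta,P)\le\varepsilon$. Thin an independent sequence from $N_\theta$ so that the retained draws have law proportional to $\alpha N_\theta\wedge P$. Each draw is retained with probability $1-\varepsilon_0/\alpha$.

A sample of size $n$ from $P$ can be formed from the first $\mathrm{Bin}(n,\alpha-\varepsilon_0)$ retained draws and independent draws from the remainder of $P$. By the law of large numbers, for each $\alpha'<\alpha$ it is an $(\alpha',\varepsilon)$-sample with probability tending to one. Likewise, it is an $(\alpha,\varepsilon')$-sample for each $\varepsilon'>\varepsilon$.

### A.6 Proof of Theorem 3

*Proof.* Put $q=\Phi(-z)+\Delta/4<1$. Let ψ equal 1 on $[0,q]$, equal 0 from $q+\Delta/4$ on, and be linear in between.

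Let $\mathcal G$ consist of the functions $\psi\circ g$, where $g$ is a convex combination of indicators of halfspaces. The halfspaces may be open or closed, and we include $\emptyset$ and $\mathbb R^p$. With $P_n$ the empirical distribution, define the closed set

$$\Theta_n=\Big\{\theta':\ \alpha\int f\,dN_{\theta'}-\int f\,dP_n\le\varepsilon+\frac\Delta4\ \text{ for all }f\in\mathcal G\Big\}.$$

**1. The true mean belongs to $\Theta_n$.** On $m$ points, halfspaces have Rademacher complexity at most $C\sqrt{p/m}$. Taking the convex hull does not change this, and composing with ψ multiplies it by $O(1/\Delta)$.

By symmetrization and the bounded differences inequality [5], with probability at least $1-\delta/2$ the clean average of every $f\in\mathcal G$ is within

$$\frac C\Delta\sqrt{\frac pm}+\sqrt{\frac{\log(2/\delta)}{2m}}$$

of $\int f\,dN_\theta$. Under (5), this is at most $\Delta/(4\alpha)$. Since $0\le f\le1$, the integral $\int f\,dP_n$ is at least α times the clean average, minus ε. Hence $\theta\in\Theta_n$.

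**2. Every prior on $\Theta_n$ has a good center.** We claim that every finitely supported probability measure ν on $\Theta_n$ satisfies

$$\sup_c\int(r^2-\|c-\vartheta\|^2)_+\,d\nu(\vartheta)>\sqrt{2\pi}\,r\Delta/4.\tag9$$

Suppose not. Draw $\vartheta\sim\nu$ and an independent $U$ uniform on $(0,1)$. Define the rank

$$\mathrm{rk}(x)=\nu\{\theta':\|x-\theta'\|<\|x-\vartheta\|\}+U\,\nu\{\theta':\|x-\theta'\|=\|x-\vartheta\|\}.$$

For each fixed $x$, this is uniform on $(0,1)$. For each fixed $(\vartheta,U)$, the function $f=\psi\circ\mathrm{rk}$ belongs to $\mathcal G$. The first fact gives

$$\mathbb E\int f\,dP_n\le q+\Delta/4.\tag{10}$$

Let $b(x)$ be the largest number with $\nu\{\theta':\gamma_{\theta'}(x)\ge b(x)\}\ge q$. Let $Q$ have density $b$, and let $M\in(0,\infty)$ be its mass. If $\gamma_\vartheta(x)>b(x)$, then $\mathrm{rk}(x)<q$. If $\gamma_\vartheta(x)<b(x)$, then $\mathrm{rk}(x)>q$. Thus

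$$\gamma_\vartheta\,1_{\{\mathrm{rk}\le q\}}=(\gamma_\vartheta-b)_++b\,1_{\{\mathrm{rk}\le q\}}.$$

Integrating in $x$ and taking expectations gives

$$\mathbb E\int f\,dN_\vartheta\ge\mathbb E\,d_1(\vartheta,Q)+qM.$$

Now average (7) over ν, with weight 1 and $y=z$. Since (9) fails,

$$\mathbb E\,d_1(\vartheta,Q)\ge\Phi(r-z)-M\Phi(-z)-M\Delta/4=\Phi(r-z)-qM.$$

So $\mathbb E\int f\,dN_\vartheta\ge\Phi(r-z)$. Together with (10), this gives

$$\mathbb E\Big[\alpha\int f\,dN_\vartheta-\int f\,dP_n\Big]\ge H_\alpha(r)-\frac\Delta2=\varepsilon+\frac\Delta2.$$

This contradicts the definition of $\Theta_n$, and proves (9).

**3. The procedure.** If $\Theta_n$ is empty, return arbitrary centers. Otherwise $\Theta_n$ is compact, since the uniform measure on many points at mutual distance more than $2r$ would violate (9).

Apply the minimax theorem to the continuous payoff $(r^2-\|c-\vartheta\|^2)_+$, with $\vartheta\in\Theta_n$ and $c$ in the closed $r$-neighborhood of $\Theta_n$. By (9), some distribution of $c$ has expected payoff at least $\sqrt{2\pi}\,r\Delta/4$ against every point of $\Theta_n$.

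A draw from this distribution lies within $r$ of any given point of $\Theta_n$ with probability at least $\Delta/(2r)$. Return $k$ independent draws. The total failure probability is at most $\delta/2+e^{-k\Delta/(2r)}\le\delta$. □

### A.7 Proof of Theorem 4

In this section, norms and inner products of functions refer to $N_0$. The Ornstein–Uhlenbeck operator

$$T_\rho f(x)=\mathbb Ef\big(\rho x+\sqrt{1-\rho^2}\,Z\big)$$

multiplies the Hermite component of degree $j$ by $\rho^j$. The likelihood ratio $L_\theta=\gamma_\theta/\gamma_0$ satisfies $T_\rho L_\theta=L_{\rho\theta}$.

We use the following published results.

- *Hypercontractivity.* In every dimension, $\|T_\rho f\|_{1+\rho^{-2}}\le\|f\|_2$ (Nelson's inequality). Moreover, $T_w$ is a contraction on $L^4$ for complex $w$ in the lens $\Omega=\{w:|w\pm i/\sqrt3|<2/\sqrt3\}$, which contains $(-1,1)$ [12, 18].
- *Rough list decoding* [6, 8]. Suppose a fraction $a$ of the input points has second moment matrix about θ at most $\sigma^2I$. Given $a$ and σ, a polynomial-time algorithm returns at most $J$ points, one of them within $R_0$ of θ. Here $J$ and $R_0$ depend only on $a$ and σ.

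We also need an approximation lemma. Its use of the lens follows [13].

**Lemma 1.** *For $\rho\in(0,1)$ and $\zeta>0$ there is $D$, independent of $p$, with the following property. For every measurable $h:\mathbb R^p\to[0,1]$, some polynomial $q\ge0$ of degree at most $D$ satisfies $\|T_\rho h-q\|_2\le\zeta$.*

*Proof.* By the Cauchy–Schwarz inequality, $\|\nabla T_\rho h\|\le\rho(1-\rho^2)^{-1/2}\sqrt{T_\rho h}$ pointwise. So $f=\sqrt{T_\rho h}$ is Lipschitz, with a constant $l$ depending only on ρ.

Since $(1-s^j)^2\le j(1-s)$, the Hermite expansion gives $\|f-T_sf\|_2^2\le(1-s)l^2$. Both functions take values in $[0,1]$. We can therefore fix $s=s(\rho,\zeta)<1$ with $\|f^2-(T_sf)^2\|_2\le\zeta/2$.

Let $g\in L^{4/3}$ have norm one and annihilate the polynomials of degree less than $j$. The function $w\mapsto\langle T_wf,g\rangle$ is holomorphic on Ω, is bounded by one, and vanishes to order $j$ at zero. This follows by approximating $f$ in $L^4$ by polynomials.

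Let χ map Ω conformally onto the unit disc, with $\chi(0)=0$. The Schwarz lemma gives $|\langle T_sf,g\rangle|\le|\chi(s)|^j$. By duality, some real polynomial $u$ of degree less than $j$ has $\|T_sf-u\|_4\le|\chi(s)|^j$. Hence $\|(T_sf)^2-u^2\|_2\le3|\chi(s)|^j$. Take $j$ large and $q=u^2$. □

*Proof of Theorem 4.* We filter Hermite features of the data, as in [7, 9], and then turn the filtered moments into a density.

**1. Constants.** Choose $r'<r$ with $H_\alpha(r')\ge\varepsilon+3\Delta/4$, and $\rho\in(0,1)$ with $r'<\rho^2r$. Let $J$ and $R_0$ be the constants of rough list decoding for $a=\alpha-\varepsilon$ and $\sigma^2=2\alpha/a$. Set

$$\eta=\frac\Delta{36},\quad R_1=\sqrt{\frac{2J}\eta},\quad R_2=2J(R_0+R_1),\quad B=e^{R_2^2/(1-\rho^2)},\quad\kappa=\frac\eta{2B}.$$

Take $D\ge1$ large enough for Lemma 1 with $\zeta=\eta\sqrt\kappa/3$, and so that $\rho^De^{R_2^2/2}\le\eta$. All these constants depend only on α, ε and $r$.

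Let $\mathcal P_D$ be the space of polynomials of degree at most $D$, and let $\hat{\mathbb E}$ denote the clean average. With probability at least $1-\delta/2$, all $u\in\mathcal P_D$ satisfy

$$\hat{\mathbb E}u^2\le2\,\mathbb E_{N_\theta}u^2,\qquad(\hat{\mathbb E}u-\mathbb E_{N_\theta}u)^2\le\frac{\eta^2}B\,\mathbb E_{N_\theta}u^2.\tag{11}$$

Indeed, the orthonormal Hermite basis for $N_\theta$ has at most $(p+1)^D$ elements, each with fourth moment at most $9^D$. Chebyshev's inequality, applied to their empirical means and Gram matrix, gives (11) when $n\ge(2p)^C/\delta$. We assume (11) from now on. It does not depend on the choice of origin.

**2. Localization.** By (11) for linear functions, rough list decoding applies to the surviving clean points. Link two of its outputs if their distance is at most $2(R_0+R_1)$, and call the connected components *groups*. Assign each data point to the group of its nearest output.

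Fix an output within $R_0$ of θ, and call its group *good*. A clean point assigned to another group deviates from θ by more than $R_1$ in one of at most $J$ directions. By (11), there are at most $2Jm/R_1^2\le\eta n$ such points.

The next two steps are carried out for each group, with one of its outputs as the origin. We analyze the good group. There $\|\theta\|\le R_2$, and the number $n'$ of assigned points satisfies $n'/n\ge\alpha-\varepsilon-\eta\ge35\eta$.

**3. Filtering.** Define $K_x\in\mathcal P_D$ by $\langle K_x,q\rangle=T_\rho q(x)$ for $q\in\mathcal P_D$. The inequalities of Hölder and Nelson give $\mathbb E_{N_\theta}(T_\rho q)^2\le B\|q\|_2^2$. With $\Pi_D$ the projection on $\mathcal P_D$, (11) yields

$$\hat{\mathbb E}\langle K_x,q\rangle^2\le2B\|q\|_2^2,\qquad\|\hat{\mathbb E}K_x-\Pi_DL_{\rho\theta}\|_2\le\eta.\tag{12}$$

Over weights $w_i\in[0,1]$ on the points of the group, solve the concave quadratic program

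$$\max_w\ \frac1n\sum_iw_i-\frac\kappa2\|V\|_2^2,\qquad V=\frac1n\sum_iw_iK_{x_i}.$$

At the optimum, $w_i>0$ implies $\kappa\langle V,K_{x_i}\rangle\le1$. Summing with weights $w_i/n$ gives $\|V\|_2^2\le1/\kappa$. Likewise, $w_i<1$ implies $\kappa\langle V,K_{x_i}\rangle\ge1$. By (12), at most $2Bm\kappa^2\|V\|_2^2\le\eta n$ clean points have $w_i<1$.

**4. Construction of a density.** Write

$$\frac1n\sum_iw_i\delta_{x_i}=\nu_0-\nu_1+\nu_2.$$

Here $\nu_0$ gives mass $1/n$ to each clean draw, and $\nu_2\ge0$ is carried by the other points. The measure $\nu_1$ accounts for clean draws that were omitted, assigned elsewhere or downweighted. So $0\le\nu_1\le\nu_0$, and $\nu_1$ has mass at most $\varepsilon+2\eta$.

Put $V_j=\int K_x\,d\nu_j$. By (12) and the Cauchy–Schwarz inequality, $\|V_0\|_2$ and $\|V_1\|_2$ are at most $\sqrt{2B}\le\kappa^{-1/2}$. Hence $\|V_2\|_2\le3\kappa^{-1/2}$.

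Let $V'$ be one of $V,V_1,V_2$, and let $\nu'\ge0$ be the corresponding measure. Then $\int T_\rho V'\,dN_0$ is the mass of $\nu'$. Apply Lemma 1 to $h=1_{\{T_\rho V'<0\}}$. Since $\langle V',q\rangle=\int T_\rho q\,d\nu'\ge0$,

$$\int(T_\rho V')_-\,dN_0=-\langle V',T_\rho h\rangle\le\zeta\|V'\|_2\le\eta.\tag{13}$$

By (12) and the choice of $D$, we also have $\|T_\rho V_0-(m/n)L_{\rho^2\theta}\|_2\le2\eta$. Therefore the polynomial $F=T_\rho V$ satisfies

$$\int(\alpha L_{\rho^2\theta}-F)_+\,dN_0\le2\eta+\int(T_\rho V_1)_+\,dN_0+\int(T_\rho V_2)_-\,dN_0\le\varepsilon+6\eta.$$

Let $g$ be $F$ clipped to the interval $[\eta,1/(\kappa\eta)]$. Let $dQ=g\,dN_0$, and let $M$ be the mass of $Q$. Clipping from above removes mass at most $\kappa\eta\|F\|_2^2\le\eta$. Using (13) for $V$, we conclude that

$$d_\alpha(\rho^2\theta,Q)\le\varepsilon+7\eta,\qquad M\le\frac{n'}n+2\eta.\tag{14}$$

**5. Drawing the centers.** Choose a group with probability equal to its share of the data. Draw $c$ from (3) for its distribution $Q/M$, and output $c/\rho^2$ in the coordinates of that group.

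For the good group, apply (7) at radius $r'$ with $y=z(\alpha,r')$. By (14), its right side is at least $3\Delta/4-9\eta=\Delta/2$. So the output lies within $r'/\rho^2<r$ of θ with probability at least

$$\frac{n'}n\cdot\frac{\sqrt{2\pi}\,\Delta}{2r'M}\ge\frac{35}{37}\cdot\frac{\sqrt{2\pi}\,\Delta}{2r}>\frac\Delta r.$$

**6. Running time.** The polynomial $F$ has at most $(p+1)^D$ coefficients, and the quadratic program has polynomial size. It suffices to solve it to a fixed small accuracy. Indeed, the objective is strongly concave in $V$, the bounds (14) are stable under $L^2$ perturbations of $V$, and the last inequality has constant slack.

Since $g$ is bounded above and below by constants, rejection sampling from $Q/M$ takes a constant expected number of trials. By Step 1 of A.2, with $y=(1-S^2)Y$,

$$c=\frac{\mathbb E[Z'g(y+SZ')]}{S\,\mathbb Eg(y+SZ')},$$

where the expectations are over an independent $Z'\sim N_0$.

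If $S<\Delta/(4r)$, output any point. Otherwise, by Chebyshev's inequality, $O(p)$ Monte Carlo draws estimate $c$ to within $\rho^2r-r'$, except with probability $\Delta/(4r)$.

Each output therefore succeeds with probability at least $\Delta/(2r)$. With $k$ independent outputs, the total failure probability is at most δ. □
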